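# Specification Tests for the Error Law in Vector Multiplicative Error Models with Slowly Estimated Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the error distribution of a vector multiplicative error model without assuming stationarity or a parametric conditional mean. The statistic is the weighted distance from the empirical Laplace transform of the residuals to the transforms of small scale mixtures of the null family. The test keeps its asymptotic level if the relative forecast errors stay below a prescribed tolerance on all but $o_P(\sqrt T)$ of the $T$ dates. The tolerance may tend to zero arbitrarily slowly. Limit distributions are derived for polynomial rates of estimation, which need not be known. Under an identifiability condition, the test detects root-$T$ alternatives in exactly those directions in which any test with the same tolerance can guarantee power. The limit theorem of Hudecová and Meintanis is also recovered under weaker assumptions.

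## 1 Introduction

A vector multiplicative error model (vMEM) represents a non-negative series, such as volumes, durations or realized volatilities, as the coordinatewise product of a conditional mean and an independent error (Engle 2002; Cipollini et al. 2013). Density forecasts need both factors, so the error law has to be checked. Since the errors are seen only through residuals, such a check inherits whatever is assumed about the mean.

Univariate tests were developed by Fernandes and Grammig (2005), Perera and Silvapulle (2017) and Meintanis et al. (2020). The vector case was treated by Hudecová and Meintanis (2025), HM below, using the Laplace transform (LT). Their main theorem assumes a stationary ergodic series, a correct parametric mean, asymptotically linear root-$T$ estimators and several moment conditions.

Nonparametric nuisance functions have been admitted in related problems (Neumeyer and Selk 2012). Recent debiased kernel tests (Escanciano 2026; Wornbard et al. 2026) need second-order estimation errors to be $o_P(T^{-1/2})$, which is the familiar $T^{-1/4}$ rule. Orthogonality of order $q$ relaxes the rate to $o(T^{-1/(2q+2)})$, but $q$ must be chosen beforehand (Waterman and Lindsay 1996; Mackey et al. 2018; Bonhomme et al. 2024).

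This paper gives a test whose validity requires no polynomial rate and whose power adapts to the rate actually achieved. To our knowledge, no earlier test for an error law has both properties. We also extend the theorem of HM for their own statistic, and show that their statistic diverges under the null hypothesis once the forecast errors are of larger order than $T^{-1/4}$.

The tools come from mixture models. Replacing many nuisance parameters by a mixing law goes back to Kiefer and Wolfowitz (1956), and local mixtures to Marriott (2002) and Anaya-Izquierdo and Marriott (2007). Linear independence of derivatives and moment matching are used as in Chen (1995) and Heinrich and Kahn (2018). Distances from a Gaussian element to a cone appear as limits in Chernoff (1954); for the local geometry of finite mixtures see Le et al. (2026).

Section 2 fixes the model. Section 3 contains the statistic, its asymptotics and the bootstrap. Forecasts for a nonparametric mean are constructed in Section 4, and Section 5 bounds the power of all tests. Section 6 concludes, and the proofs are in the Appendix.

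## 2 The model and the null hypothesis

Let $\{\mathcal F_t\}$ be a filtration and
$$x_t=\mu_t\odot\varepsilon_t,\qquad t=1,\dots,T.\tag{1}$$
The operations $\odot$, $\oslash$, $\exp$ and $\log$ act coordinatewise. The vector $\mu_t\in\mathbb R^d_+=(0,\infty)^d$ is predictable, that is, $\mathcal F_{t-1}$-measurable, and otherwise arbitrary. The error $\varepsilon_t\in[0,\infty)^d$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The errors have a common law $F_\varepsilon$ with LT $L_\varepsilon(u)=\mathsf E\,e^{-u^\top\varepsilon_t}$, $u\in\mathbb R_+^d$. All these objects may depend on $T$. Under the usual normalization $\mathsf E\varepsilon_t=\mathbf 1$, the vector $\mu_t$ is the conditional mean.

Given a family $\mathcal G=\{G_\varphi:\varphi\in\Phi\}$, $\Phi\subset\mathbb R^r$, with transforms $L_\varphi$, we test
$$\mathcal H_0:\ F_\varepsilon\in\mathcal G .$$

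## 3 Test statistic

Let $\widehat\mu_t\in\mathbb R_+^d$ be forecasts of $\mu_t$, and put
$$\Delta_t=\log\mu_t-\log\widehat\mu_t,\qquad \widehat\varepsilon_t=x_t\oslash\widehat\mu_t=\varepsilon_t\odot e^{\Delta_t},\qquad \widehat L_T(u)=\frac1T\sum_{t=1}^Te^{-u^\top\widehat\varepsilon_t}.$$
Let $W\ge0$ be any weight on $\mathbb R_+^d$ with $\int W=1$. We write $\|\cdot\|$ and $\operatorname{dist}$ for the norm and distance in $\mathbb H=L^2(W(u)\,du)$, and $|\cdot|$ for the Euclidean norm. The statistic of HM is
$$S_{T,W}=T\|\widehat L_T-L_{\widehat\varphi_T}\|^2,$$
where $\widehat\varphi_T$ estimates $\varphi$.

Forecast errors make the residuals resemble a sample from a scale mixture. For a finite signed measure $Q$ on $\mathbb R^d$ define
$$(f*Q)(u)=\int f(u\odot e^v)\,dQ(v).$$
If $\varepsilon\sim G_\varphi$ and $V\sim Q$ are independent, then $L_\varphi*Q$ is the LT of $\varepsilon\odot e^V$. Fix a tolerance $\tau_T$ with
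$$\tau_T\to0,\qquad T^c\tau_T\to\infty\quad\text{for every }c>0,\tag{2}$$
for example $\tau_T=1/\log\log T$. Let $\mathcal Q_T$ be the set of probability measures on $\{|v|\le2\tau_T\}$. We reject $\mathcal H_0$ for large values of
$$R_{T,W}=T\min_{\varphi\in\Phi,\ Q\in\mathcal Q_T}\|\widehat L_T-L_\varphi*Q\|^2.\tag{3}$$
Under B1 below, this is the minimum of a continuous function on a compact set. Let $(\widetilde\varphi_T,\widetilde Q_T)$ be a measurable minimizer.

### 3.1 Weight function and computation

Put $\xi_W(x)=\int e^{-u^\top x}W(u)\,du$. The inner product of the transforms of independent vectors $X$ and $X'$ is $\mathsf E\,\xi_W(X+X')$. As HM note, $\xi_W$ is explicit when $W$ is a product of Gamma densities.

For fixed $\varphi$ and $Q$ carried by a grid, (3) is a convex quadratic program in the weights of $Q$. By (10) below, a grid of mesh $o(T^{-1/2})$ changes $R_{T,W}^{1/2}$ by $o(1)$.

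### 3.2 Asymptotics

Let $D=(D_1,\dots,D_d)^\top$, where $D_j=u_j\,\partial/\partial u_j$. For a multi-index $k$, the symbol $|k|$ denotes its order. We use the following assumptions, in which $\ell\ge1$ is an integer.

- **B1.** The set $\Phi$ is compact, and $\varphi\mapsto G_\varphi$ is one-to-one and weakly continuous. Near an interior point $\varphi_0$, the map $\varphi\mapsto L_\varphi$ is continuously differentiable in the supremum norm, with gradient $\dot L_\varphi$. We write $L=L_{\varphi_0}$ and $\dot L=\dot L_{\varphi_0}$.
- **B2.** There are $\varphi_T\to\varphi_0$ and a function $h$ such that $\|\sqrt T(L_\varepsilon-L_{\varphi_T})-h\|_\infty\to0$.
- **B3.** For each $\eta>0$ there are predictable arrays $\Delta_t^1,\dots,\Delta_t^N$, with $N$ independent of $T$, such that $T^{-1}\sum_t(|\Delta^i_t|\wedge1)=o_P(1)$ for each $i$ and
$$\limsup_T\mathsf P\Big(\min_iT^{-1/2}\sum_t(|\Delta_t-\Delta_t^i|\wedge1)>\eta\Big)\le\eta .$$
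- **B4.** $\#\{t\le T:|\Delta_t|>\tau_T\}=o_P(\sqrt T)$.
- **B5($\ell$).** The components of $\dot L$ and the functions $D^kL$, $1\le|k|\le2\ell$, are linearly independent in $\mathbb H$.
- **B6($\ell$).** $\sum_t(|\Delta_t|^{2\ell}\wedge1)=o_P(\sqrt T)$.

Let $\mathcal P_\ell$ be the cone of polynomials
$$p(s)=\sum_{1\le|k|<2\ell}p_ks^k+\sum_i(w_i^\top s)^{2\ell},$$
with real $p_k$ and finitely many $w_i\in\mathbb R^d$. Define
$$\mathcal K_\ell=\{c^\top\dot L+p(D)L:\ c\in\mathbb R^r,\ p\in\mathcal P_\ell\}.\tag{4}$$
These cones are finite-dimensional and increase with $\ell$. Finally, put
$$Z_T(u)=T^{-1/2}\sum_t\{e^{-u^\top\varepsilon_t}-L_\varepsilon(u)\},\qquad Y_T=Z_T+h,$$
and let $Z$ be the centred Gaussian element of $\mathbb H$ with covariance function $L(u+u')-L(u)L(u')$.

**Theorem 1.** *Let B1–B4 hold. Then $Y_T\xrightarrow{d}Z+h$ in $\mathbb H$, and the following statements hold.*

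*(i) Without further assumptions, $R_{T,W}\le\operatorname{dist}^2(Y_T,\mathcal K_1)+o_P(1)$.*

*(ii) Under B5($\ell$) and B6($\ell$),*
$$R_{T,W}\ge\operatorname{dist}^2(Y_T,\mathcal K_\ell)-o_P(1),\qquad \sqrt T(\widetilde\varphi_T-\varphi_T)=O_P(1).$$

*(iii) Under B5(1) and B6(1),*
$$R_{T,W}\xrightarrow{d}\operatorname{dist}^2(Z+h,\mathcal K_1).$$
*For $\ell\ge2$, assume B5($\ell$) and B6($\ell$). If, for some $0<a<1/(4\ell-4)$, the empirical law of $T^a\Delta_1,\dots,T^a\Delta_T$ converges weakly in probability to a fixed law with a density, then*
$$R_{T,W}\xrightarrow{d}\operatorname{dist}^2(Z+h,\mathcal K_\ell).$$

*(iv) Let $\Pi_\varphi$ project onto the orthogonal complement of the components of $\dot L_\varphi$ and of $D^kL_\varphi$, $1\le|k|<2\ell$. Under B5($\ell$) and B6($\ell$),*
$$T\|\Pi_{\widetilde\varphi_T}(\widehat L_T-L_{\widetilde\varphi_T})\|^2\xrightarrow{d}\|\Pi_{\varphi_0}(Z+h)\|^2 .$$

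The limits involve neither the dynamics of $\mu_t$ nor the influence function of an estimator. The statistic (3) does not depend on $\ell$. Part (iv) carries fixed-order orthogonalization over to the present problem, for a user who knows $\ell$.

Assumption B2 covers the null hypothesis ($h=0$) and local alternatives. For predictable forecasts, B3 follows from B4 with $N=1$, so B4 is all that part (i) asks of them. The general form of B3 also admits full-sample parametric fits. Assumption B6($\ell$) is a rate $o_P(T^{-1/(4\ell)})$ in a truncated empirical norm.

For an example of (iii), let $\Delta_t=T^{-a}V_t$, where $V_t$ is a bounded, predictable, stationary ergodic sequence with a density. If $1/(4a)$ is not an integer, the conditions on $\Delta_t$ hold with $\ell=\lceil1/(4a)\rceil$.

The smoothness in B1 holds whenever the densities of $G_\varphi$ are continuously differentiable in $L^1$. Independent unit-mean Gamma components with unknown shapes, the null family in the simulations of HM, satisfy B1 and every B5($\ell$); see Lemma 4.

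We next return to $S_{T,W}$. For the parametric setting, let $\mu_t(\cdot)$ be a stationary ergodic sequence of predictable, positive, continuously differentiable functions on a closed ball $U$ centred at $\vartheta_0$. Let $\widetilde\mu_t(\cdot)$ be the version computed from initial values, and put $M_t=\sup_U|\nabla\log\mu_t|$.

**Theorem 2.** *(i) Let $F_\varepsilon=G_{\varphi_0}$, $\mu_t=\mu_t(\vartheta_0)$ and $\widehat\mu_t=\widetilde\mu_t(\widehat\vartheta_T)$. Assume that $\widehat\vartheta_T$ and $\widehat\varphi_T$ are root-$T$ consistent, that $\varphi\mapsto L_\varphi\in\mathbb H$ is differentiable at $\varphi_0$, and that*
$$\mathsf EM_1<\infty,\qquad\sum_t\big(\sup_U|\log\widetilde\mu_t-\log\mu_t|\wedge1\big)=o_P(\sqrt T).$$
*Then B3 holds and, with $\Lambda=\mathsf E\nabla\log\mu_1(\vartheta_0)$,*
$$\sqrt T(\widehat L_T-L_{\widehat\varphi_T})=Z_T-(DL)^\top\Lambda\sqrt T(\widehat\vartheta_T-\vartheta_0)-\dot L^\top\sqrt T(\widehat\varphi_T-\varphi_0)+o_P(1)\quad\text{in }\mathbb H.\tag{5}$$

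*(ii) Let B1–B4 and B5(1) hold. If $T^{-1/2}\sum_t(|\Delta_t|^2\wedge1)\to\infty$ in probability, then $S_{T,W}\to\infty$ in probability for every $\Phi$-valued estimator $\widehat\varphi_T$.*

Part (i) contains Theorem 1 of HM. Their A1 bounds the means away from zero and makes the effect of initial values geometrically small. Hence $\mathsf E(|x_t|^2\mid\mathcal F_{t-1})$ is bounded away from zero, and their A4 gives $\mathsf EM_1^2<\infty$. Their A2 gives differentiability in $\mathbb H$. Their A3 gives joint normality of the terms in (5), and $-(DL)^\top\Lambda$ equals their $u^\top\Gamma(u)$. Thus moments of $x_t$, second derivatives and moments of $W$ are all unnecessary.

The assumptions of HM also imply $\sum_t|\Delta_t|^2=O_P(1)$, which is much stronger than B4 and B6(1). Part (ii) shows that the statistic has to be changed to get past the rate $T^{-1/4}$.

### 3.3 Bootstrap test

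By Theorem 1(i) and (iii), exact forecasts are asymptotically least favourable. Critical values can therefore be obtained without simulating or refitting the dynamics.

1. Compute $R_{T,W}$ and $\widetilde\varphi_T$ from the residuals.
2. For $b=1,\dots,\mathcal B$:
   - (a) draw $T$ independent vectors from $G_{\widetilde\varphi_T}$;
   - (b) evaluate (3) with these vectors in place of the residuals, obtaining $R^{(b)}_{T,W}$.
3. Reject $\mathcal H_0$ if $\mathcal B^{-1}\sum_b\mathbf 1[R^{(b)}_{T,W}\ge R_{T,W}]\le\alpha$.

Let $0<\alpha<1$ and let $\mathcal B\to\infty$ with $T$. Denote by $\pi_T$ the rejection probability and by $c_\alpha$ the largest $(1-\alpha)$-quantile of $\operatorname{dist}^2(Z,\mathcal K_1)$.

**Theorem 3.** *Assume B1, B3 and B4. In (i) and (ii), assume also B2, B5(1) and that $G_{\varphi_0}$ has infinite support.*

*(i) If $h=0$, then $\limsup\pi_T\le\alpha$. If B6(1) holds too, then $\pi_T\to\alpha$.*

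*(ii) Under B5($\ell$) and B6($\ell$), $\liminf\pi_T\ge\mathsf P\{\operatorname{dist}^2(Z+h,\mathcal K_\ell)>c_\alpha\}$. For $h=mh_0$ with $h_0\notin\mathcal K_\ell$, this bound tends to one as $m\to\infty$.*

*(iii) For every fixed $F_\varepsilon\notin\mathcal G$, we have $R_{T,W}/T\to\min_\varphi\|L_\varepsilon-L_\varphi\|^2>0$ in probability, and $\pi_T\to1$.*

**Remark 1.** If B5(1) fails, step 2(b) can use $T\|L^{(b)}_T-L_{\widetilde\varphi_T}\|^2$, where $L_T^{(b)}$ is the empirical LT of the draws. Its limit is $\|Z\|^2$. Since $0\in\mathcal K_1$, the same proof gives the bound on the level and consistency.

## 4 Test statistic based on nonparametric forecasts

We now show that B4 can be met when the mean is an unknown function of time and of the whole past. Let
$$\mu_t=b_t\odot\exp f(z_t),\tag{6}$$
where $b_t\in\mathbb R_+^d$ and $z_t\in[0,1]^{\mathbb N}$ are observed and predictable. One choice is $b_t=\mathbf 1$ and $z_t=(t/T,y_{t-1},\dots,y_1,0,\dots)$, with $y_s=x_s\oslash(\mathbf 1+x_s)$. Let $\omega$ be the modulus of continuity of $f$ for the metric $\sup_i|z_i-z_i'|/i$.

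Put $n=\lceil\sqrt{\log T}\rceil$ and cut each of the first $n$ coordinates into $n$ equal intervals. This gives $n^n$ cells. Let $\bar\mu_t\oslash b_t$ be the average of $x_s\oslash b_s$ over the dates $s<t$ for which $z_s$ lies in the cell of $z_t$. Undefined or zero coordinates of this average are set to one.

Let $\check\mu_t$ be any positive predictable working forecast, for instance from a recursively fitted parametric vMEM. Define
$$\widehat\mu_t=\begin{cases}\check\mu_t,&|\log\check\mu_t-\log\bar\mu_t|\le2\tau_T/3,\\ \bar\mu_t,&\text{otherwise.}\end{cases}\tag{7}$$

**Theorem 4.** *Let (6) hold with $\omega(1/n)=o(\tau_T)$, $\mathsf E\varepsilon_t=\mathbf 1$ and $\sup_T\mathsf E|\varepsilon_t|^2<\infty$. Then the forecasts (7) satisfy B3 and B4 for every working forecast. They satisfy B6($\ell$) whenever the working forecast does.*

With $\tau_T=1/\log\log T$, this covers every $f$ with $\omega(s)\log(1/s)\to0$ as $s\to0$. In particular, it covers every $f$ that is Lipschitz for $\sum_ii^{-1-\gamma}|z_i-z_i'|$ with some $\gamma>0$. Level and consistency therefore survive a wrong working model, and an accurate working model brings root-$T$ power.

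## 5 Bounds on local power

Theorem 3(ii) excludes the directions in $\mathcal K_\ell$. We show that no test with the same tolerance can guarantee power in them. One more assumption is needed.

- **B7($\ell$).** Under $G_\varphi$, the vector $\log\varepsilon$ has a density $g_\varphi$. The functions $\dot g_\varphi$ and $\partial^kg_\varphi$, $0\le|k|\le2\ell+1$, are continuous in $(\varphi,y)$. For all $(\varphi,v)$ near $(\varphi_0,0)$, their absolute values at $y-v$ are at most $\overline g(y)$, and $g_\varphi(y-v)\ge\underline g(y)>0$. Moreover, $\int\overline g^2/\underline g<\infty$.

Write $g=g_{\varphi_0}$ and
$$\mathcal S_\ell=\{(c^\top\dot g_{\varphi_0}+p(-\partial)g)/g:\ c\in\mathbb R^r,\ p\in\mathcal P_\ell\}.$$
Consider alternatives under which $\log\varepsilon$ has density $f_T$, where
$$\sqrt T(\sqrt{f_T}-\sqrt g)\to\tfrac12\sigma\sqrt g\quad\text{in }L^2(\mathbb R^d).\tag{8}$$
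Then $\sqrt T(f_T-g)\to\sigma g$ in $L^1$, so B2 holds with $\varphi_T=\varphi_0$ and
$$h(u)=\int\exp(-u^\top e^y)\,\sigma(y)g(y)\,dy.$$
This integral transform is one-to-one and takes $p(-\partial)g$ to $p(D)L$. Hence $h\in\mathcal K_\ell$ if and only if $\sigma\in\mathcal S_\ell$.

Call tests $\psi_T(x_1,\dots,x_T)\in[0,1]$ *tolerant* if $\limsup\mathsf E\psi_T\le\alpha$ whenever $F_\varepsilon=G_{\varphi_T}$, $\varphi_T\to\varphi_0$, and the means are non-random with $\max_t|\log\mu_t|\le\tau_T$. Under B1, B5(1) and B7($\ell$), our test with $\widehat\mu_t=\mathbf 1$ is tolerant by Theorem 3(i).

**Theorem 5.** *Let $\psi_T$ be tolerant and let the errors follow (8).*

*(i) Assume B1 and B7($\ell$), and let $a>0$ satisfy $4(\ell-1)a<1$. There are non-random means with $\max_t|\log\mu_t|\le T^{-a}$ for which*
$$\limsup\mathsf E\psi_T\le\alpha+\inf_{s\in\mathcal S_\ell}\|\sigma-s\|_{L^2(g)}.$$

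*(ii) If $\mathcal G$ is the unit-mean log-normal family with unknown covariance matrix, then $\limsup\mathsf E\psi_T\le\alpha$ for every $\sigma$, even when $\mu_t=\mathbf 1$ for all $t$.*

In (i) we may take $a>1/(4\ell)$, and then B6($\ell$) holds for $\widehat\mu_t=\mathbf 1$. Under B5($\ell$), Theorems 3(ii) and 5(i) thus identify $\mathcal K_\ell$ as exactly the set of directions in which power cannot be guaranteed at that rate. When B5($\ell$) and B7($\ell$) hold for every $\ell$, the single statistic (3) attains this for all $\ell$ simultaneously.

For the Gamma family, $\bigcup_\ell\mathcal S_\ell$ is dense among the centred elements of $L^2(g)$. Some polynomial rate is therefore necessary for guaranteed root-$T$ power, although none is needed for the level.

Conversely, any polynomial rate suffices against local versions of the Gaussian copula alternative of HM. Its score is a product of normal scores and is of exact order $\sqrt{\varepsilon_1}$ as the first coordinate $\varepsilon_1$ grows. Every element of $\mathcal S_\ell$ is a polynomial in $\varepsilon$ plus a linear function of $\log\varepsilon$, so this score lies in no $\mathcal S_\ell$.

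The log-normal family violates B5(1), and (ii) shows that some such condition is unavoidable. Related Gaussian barriers in treatment effect estimation were found by Mackey et al. (2018) and Jin et al. (2025).

## 6 Conclusion

The error law of a vMEM can be tested without stationarity, a parametric mean or a polynomial rate of estimation. Minimizing over small scale mixtures gives a consistent test, and under the identifiability condition B5 it adapts to the accuracy of the forecasts.

The user must still supply the tolerance $\tau_T$, and the test can be conservative when the forecasts are slow. The optimality proved here concerns the set of detectable directions, not the numerical power. All results are asymptotic, and finite-sample behaviour has not been studied.

## Appendix: Proofs

Throughout, $C$ is a generic constant and $\delta_v$ is the point mass at $v$. Let $Q_T$ be the empirical law of the $\Delta_t$, and $\bar Q_T$ that of the vectors $\Delta_t\mathbf 1[|\Delta_t|\le\tau_T]$. Convolution of measures is also written $*$, so that $(f*Q)*Q'=f*(Q*Q')$. Laplace transforms are real analytic on $\mathbb R^d_+$. Hence two of them that agree in $\mathbb H$ come from the same finite signed measure.

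The function $D^ke^{-u^\top x}$ is $e^{-u^\top x}$ times a polynomial in $u_1x_1,\dots,u_dx_d$, so it is bounded uniformly in $u,x\ge0$. Consequently $\|D^k\mathcal L\|_\infty\le C_k$ for the LT $\mathcal L$ of any probability law on $[0,\infty)^d$. Taylor's formula in $v$ gives
$$\Big\|\mathcal L*\delta_v-\sum_{j=0}^m\frac{(v^\top D)^j\mathcal L}{j!}\Big\|_\infty\le C_m|v|^{m+1},\tag{9}$$
$$\|\mathcal L*\delta_v-\mathcal L*\delta_{v'}\|_\infty\le C(|v-v'|\wedge1).\tag{10}$$
It also gives $\|D_jf\|_\infty\le2\|f\|_\infty/s+s\|D_j^2f\|_\infty/2$ for $s>0$. By induction on $|k|$, B1 therefore implies
$$\|D^k(L_\varphi-L)\|_\infty\to0\quad\text{as }\varphi\to\varphi_0.\tag{11}$$
If $f_T\to f$ uniformly and $f$ is bounded and continuous, dominated convergence yields
$$\sup_{Q\in\mathcal Q_T}\|f_T*Q-f\|\le\|f_T-f\|_\infty+\sup_{|v|\le2\tau_T}\|f*\delta_v-f\|\to0.\tag{12}$$

For a given $\ell$ and a compactly supported signed measure $\lambda$, put
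$$p_\lambda(s)=\sum_{j=1}^{2\ell}\int\frac{(v^\top s)^j}{j!}\,d\lambda(v).$$
We identify polynomials of degree at most $2\ell$ without constant term with their coefficient vectors, and set $J(c,p)=c^\top\dot L+p(D)L$. Assumption B5($\ell$) says that $J$ is injective.

The convex hull of $\{(w^\top s)^{2\ell}:|w|=1\}$ is compact and does not contain zero. The cone it generates is therefore closed, and it contains $\int(v^\top s)^{2\ell}dQ(v)$ for every $Q\in\mathcal Q_T$. In particular, $\mathcal K_\ell$ is closed under B5($\ell$).

**Lemma 1.** *Under B3, $\sqrt T(\widehat L_T-L_\varepsilon*Q_T)=Z_T+o_P(1)$. Under B1–B4, $Y_T\xrightarrow{d}Z+h$, $\widetilde\varphi_T\to\varphi_0$ in probability, and*
$$\sqrt T(\widehat L_T-L_{\varphi_T}*\bar Q_T)=Y_T+o_P(1).\tag{13}$$

*Proof.* Put $e_t(u)=e^{-u^\top\varepsilon_t}$ and $\zeta_t(v)=(e_t-L_\varepsilon)*(\delta_v-\delta_0)$. Then
$$\sqrt T(\widehat L_T-L_\varepsilon*Q_T)-Z_T=T^{-1/2}\sum_t\zeta_t(\Delta_t).$$
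For each array in B3, the $\zeta_t(\Delta_t^i)$ are martingale differences in $\mathbb H$. By (10) and bounded convergence,
$$\mathsf E\Big\|T^{-1/2}\sum_t\zeta_t(\Delta_t^i)\Big\|^2\le\frac CT\sum_t\mathsf E(|\Delta_t^i|\wedge1)^2\to0.$$
There are finitely many arrays, so a second use of (10) gives
$$\Big\|T^{-1/2}\sum_t\zeta_t(\Delta_t)\Big\|\le o_P(1)+C\min_iT^{-1/2}\sum_t(|\Delta_t-\Delta_t^i|\wedge1).$$
Letting $\eta\to0$ in B3 proves the first claim.

By B4, replacing $Q_T$ with $\bar Q_T$ changes $\sqrt T\,L_\varepsilon*Q_T$ by $o_P(1)$. The function $h$ is bounded and continuous, so $\sqrt T(L_\varepsilon-L_{\varphi_T})*\bar Q_T\to h$ by (12). This proves (13).

Since $L_\varepsilon\to L$, the laws $F_\varepsilon$ converge weakly to $G_{\varphi_0}$. We can therefore construct independent, identically distributed pairs $(\varepsilon_t,\varepsilon_t')$ with $\varepsilon_t'\sim G_{\varphi_0}$ and $\mathsf E\|e_1-e_1'\|^2\to0$. The corresponding sums satisfy $\mathsf E\|Z_T-Z_T'\|^2\le\mathsf E\|e_1-e_1'\|^2$. The central limit theorem in Hilbert space gives $Z_T'\xrightarrow{d}Z$, and hence $Y_T\xrightarrow{d}Z+h$.

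Finally, (10) and (13) give $\|\widehat L_T-L\|=o_P(1)$. Comparing the minimizer in (3) with $(\varphi_0,\delta_0)$ yields
$$\|L_{\widetilde\varphi_T}-L\|\le2\|\widehat L_T-L\|+C\tau_T.$$
The map $\varphi\mapsto L_\varphi\in\mathbb H$ is a continuous injection on a compact set, so $\widetilde\varphi_T$ is consistent. ∎

**Lemma 2.** *Assume B1 and put $\theta=(\varphi'-\varphi,\,p_{Q'-Q})$. As $T\to\infty$ and $\varphi,\varphi'\to\varphi_0$, uniformly in $Q,Q'\in\mathcal Q_T$,*
$$\|L_{\varphi'}*Q'-L_\varphi*Q-J\theta\|=o\Big(|\theta|+\int|v|^{2\ell}dQ\Big).$$

*Proof.* Write
$$L_{\varphi'}*Q'-L_\varphi*Q=(L_{\varphi'}-L_\varphi)*Q'+L_\varphi*(Q'-Q).$$
By B1 and (12), the first term is $(\varphi'-\varphi)^\top\dot L+o(|\theta|)$. By (9) and (11), the second is $p_{Q'-Q}(D)L+o(|\theta|)$, up to an error bounded by
$$C\int|v|^{2\ell+1}d(Q'+Q)\le2C\tau_T\Big\{\int|v|^{2\ell}d(Q'-Q)+2\int|v|^{2\ell}dQ\Big\}.$$
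Because $|v|^{2\ell}$ is a homogeneous polynomial of degree $2\ell$, the first integral in braces is a fixed linear function of $p_{Q'-Q}$. It is thus $O(|\theta|)$, and the claim follows from $\tau_T\to0$. ∎

**Lemma 3.** *Let $p\in\mathcal P_\ell$, $a>0$ and $4(\ell-1)a<1$. Let $P_T$ be probability measures whose images under $v\mapsto T^av$ converge weakly to $\nu$, where $\nu$ has a density if $\ell\ge2$. For large $T$ there are signed measures $\lambda_T$ on $\{|v|\le\tau_T\}$ such that $P_T+\lambda_T$ is a probability measure and*
$$\sqrt T\,p_{\lambda_T}\to p,\qquad\sqrt T\int|v|^{2\ell+1}d|\lambda_T|\to0.\tag{14}$$

*Proof.* Powers of linear forms span the homogeneous polynomials of each degree, and odd powers absorb signs. The parts of $p$ of degrees $2\ell-1$ and $2\ell$ can therefore be written as $\sum_j(z_j^\top s)^{2\ell-1}$ and $\sum_i(w_i^\top s)^{2\ell}$. With $\rho=\tau_T^2$, define the positive measure
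$$\lambda'=\frac1{\sqrt T}\Big\{\frac{(2\ell-1)!}{\rho^{2\ell-1}}\sum_j\delta_{\rho z_j}+\frac{(2\ell)!}{2\rho^{2\ell}}\sum_i(\delta_{\rho w_i}+\delta_{-\rho w_i})\Big\}.$$
Then $\sqrt Tp_{\lambda'}$ agrees with $p$ exactly in degree $2\ell-1$, and up to $O(\rho)$ in degree $2\ell$. Also $\sqrt T\int|v|^{2\ell+1}d\lambda'=O(\rho)$. The moments of $\lambda'$ of orders $0,\dots,2\ell-2$ are $O(T^{-1/2}\rho^{-2\ell})$.

It remains to correct these lower moments. Take a continuous, compactly supported $\chi\ge0$ with $\int\chi\,d\nu>0$. Let $d\lambda''=(\chi q)(T^av)\,dP_T(v)$, where $q$ is a polynomial of degree at most $2\ell-2$ chosen so that
$$\int v^k\,d(\lambda'+\lambda'')=k!\,p_k/\sqrt T,\qquad|k|\le2\ell-2,\quad p_0=0.$$
Multiply equation $k$ by $T^{a|k|}$. This gives a linear system for the coefficients of $q$. Its matrix converges to the positive definite Gram matrix $(\int\chi\,v^{k+k'}d\nu)_{k,k'}$. Its right-hand side is $O(\epsilon_T)$, where
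$$\epsilon_T=T^{(2\ell-2)a-1/2}\rho^{-2\ell}\to0$$
by (2). Thus $q$ exists for large $T$ and $\sup|\chi q|=O(\epsilon_T)$, so that $P_T+\lambda''\ge0$. For $m\ge2\ell-1$,
$$\sqrt T\int|v|^md|\lambda''|=O(\sqrt T\epsilon_TT^{-am})=O(T^{-a}\rho^{-2\ell})\to0.$$
The measure $\lambda_T=\lambda'+\lambda''$ has total mass zero and satisfies (14). It is carried by a ball of radius $O(\rho+T^{-a})=o(\tau_T)$. ∎

**Lemma 4.** *Let $\mathcal G$ consist of products of unit-mean Gamma laws, indexed by the shapes, or of unit-mean log-normal laws, indexed by the positive definite covariance matrix of $\log\varepsilon$. Let $\Phi$ be compact, with $\varphi_0$ in its interior. Then B1 and every B7($\ell$) hold, and $\bigcup_\ell\mathcal S_\ell$ is dense among the centred elements of $L^2(g)$, even with $c=0$. The Gamma family satisfies every B5($\ell$).*

*Proof.* In the Gamma case, $g_\varphi(y)\propto\prod_j\exp(\varphi_jy_j-\varphi_je^{y_j})$; put $A(y)=1+|y|+|e^y|$. In the log-normal case put $A(y)=1+|y|^2$. For $|v|,|\varphi-\varphi_0|\le\eta$,
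$$|\log g_\varphi(y-v)-\log g(y)|\le C\eta A(y).$$
Each derivative in B7($\ell$), evaluated at $y-v$, is bounded by $CA(y)^mg_\varphi(y-v)$ for some $m$. Since $\int A^{2m}e^{3C\eta A}g<\infty$ for small $\eta$, B7($\ell$) holds. The envelope $\overline g$ is integrable by the Cauchy–Schwarz inequality. Thus $g_\varphi$ is continuously differentiable in $L^1$, which gives the smoothness in B1. Injectivity and weak continuity are immediate.

In the Gamma case, $\partial^kg/g$ is a product of polynomials in $e^{y_j}$ of exact degrees $k_j$. In the log-normal case, these ratios are multivariate Hermite polynomials. For $|k|\ge1$ they form a basis of the centred polynomials in $e^y$ and in $y$, respectively. Polynomials are dense because these variables have a finite exponential moment.

Finally, the $j$th Gamma score is $y_j-e^{y_j}$ plus a constant. No non-zero combination of these scores is a polynomial in $e^y$. Uniqueness of the LT gives B5($\ell$). ∎

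*Proof of Theorem 1.* The convergence of $Y_T$ is part of Lemma 1.

(i) Fix $\kappa=J(c,p)\in\mathcal K_1$ and put $\varphi_T'=\varphi_T+c/\sqrt T$. Take $\lambda_T$ from Lemma 3 with $\ell=1$ and $P_T=\delta_0$. By B1, (9), (11) and (14),
$$\sqrt T(L_{\varphi_T'}-L_{\varphi_T})\to c^\top\dot L,\qquad\sqrt T\,L_{\varphi_T'}*\lambda_T\to p(D)L\quad\text{uniformly}.\tag{15}$$
The measure $Q_T'=(\delta_0+\lambda_T)*\bar Q_T$ belongs to $\mathcal Q_T$. Convolving both terms in (15) with $\bar Q_T$ and using (12), we obtain
$$\sqrt T(L_{\varphi_T'}*Q_T'-L_{\varphi_T}*\bar Q_T)\to\kappa.\tag{16}$$
Together with (13), this gives $R_{T,W}^{1/2}\le\|Y_T-\kappa\|+o_P(1)$.

Let $\kappa_1,\kappa_2,\dots$ be dense in $\mathcal K_1$. By Dini's theorem, $\min_{i\le m}\|y-\kappa_i\|$ decreases to $\operatorname{dist}(y,\mathcal K_1)$ uniformly on compact sets. Since $Y_T$ is tight, (i) follows.

(ii) Put
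$$A_T=\sqrt T(L_{\widetilde\varphi_T}*\widetilde Q_T-L_{\varphi_T}*\bar Q_T),\qquad\theta_T=\sqrt T(\widetilde\varphi_T-\varphi_T,\,p_{\widetilde Q_T-\bar Q_T}).$$
The pair $(\varphi_T,\bar Q_T)$ is admissible in (3), so $\|A_T\|\le2\|Y_T\|+o_P(1)$ by (13). Assumption B6($\ell$) gives
$$\sqrt T\int|v|^{2\ell}d\bar Q_T=o_P(1).\tag{17}$$
Lemmas 1 and 2 now yield $A_T=J\theta_T+o_P(1+|\theta_T|)$. Since $J$ is injective on a finite-dimensional space, $\theta_T=O_P(1)$. This proves the claim about $\widetilde\varphi_T$ and shows that
$$R_{T,W}^{1/2}=\|Y_T-J\theta_T\|+o_P(1).$$
By (17), the part of degree $2\ell$ of the polynomial in $\theta_T$ is $\sqrt T\int(v^\top s)^{2\ell}d\widetilde Q_T/(2\ell)!+o_P(1)$. The leading term is a sum of $2\ell$th powers of linear forms. Hence $\operatorname{dist}(J\theta_T,\mathcal K_\ell)=o_P(1)$, which proves (ii).

(iii) For $\ell=1$, combine (i) and (ii). For $\ell\ge2$, fix $\kappa=J(c,p)\in\mathcal K_\ell$. By B4, $\bar Q_T$ has the same scaling limit as $Q_T$. Apply the construction of Lemma 3 with $P_T=\bar Q_T$. Its Gram matrix converges in probability, so the construction succeeds with probability tending to one, and (14) and (15) hold in probability.

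With $Q_T'=\bar Q_T+\lambda_T\in\mathcal Q_T$, the left side of (16) equals
$$\sqrt T(L_{\varphi_T'}-L_{\varphi_T})*\bar Q_T+\sqrt T\,L_{\varphi_T'}*\lambda_T=\kappa+o_P(1).$$
As in (i), $R_{T,W}\le\operatorname{dist}^2(Y_T,\mathcal K_\ell)+o_P(1)$. Part (ii) supplies the reverse inequality.

(iv) By (13),
$$\sqrt T(\widehat L_T-L_{\widetilde\varphi_T})=Y_T+\sqrt T(L_{\varphi_T}-L_{\widetilde\varphi_T})*\bar Q_T+\sqrt T\,L_{\widetilde\varphi_T}*(\bar Q_T-\delta_0)+o_P(1).$$
By (ii), B1 and (12), the second term is $\sqrt T(\varphi_T-\widetilde\varphi_T)^\top\dot L_{\widetilde\varphi_T}+o_P(1)$. By (9) with $m=2\ell-1$ and (17), the third is within $o_P(1)$ of the span of $D^kL_{\widetilde\varphi_T}$, $1\le|k|<2\ell$. The projection therefore reduces both terms to $o_P(1)$. By B1, (11) and B5($\ell$), $\Pi_\varphi$ is continuous at $\varphi_0$ in operator norm, and (iv) follows. ∎

*Proof of Theorem 2.* (i) The initial values contribute $o_P(1)$ to the normalized sum in B3 and, by (10), to $\sqrt T\widehat L_T$. We may thus take $\Delta_t=\log\mu_t(\vartheta_0)-\log\mu_t(\widehat\vartheta_T)$.

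Given $\eta$, choose $A$ such that $\sqrt T|\widehat\vartheta_T-\vartheta_0|\le A$ with probability at least $1-\eta$. Take a finite $\eta'$-net $\{a_i\}$ of the ball of radius $A$, where $\eta'\mathsf EM_1<\eta$, and put
$$\Delta_t^i=\log\mu_t(\vartheta_0)-\log\mu_t(\vartheta_0+a_i/\sqrt T).$$
These arrays are predictable and satisfy $|\Delta_t^i|\le AM_t/\sqrt T$. On the event above,
$$\min_iT^{-1/2}\sum_t|\Delta_t-\Delta_t^i|\le\eta'\,T^{-1}\sum_tM_t.$$
The ergodic theorem gives B3.

By (9) and (10), $\|L*\delta_v-L-v^\top DL\|_\infty\le C(|v|\wedge|v|^2)$. On the same event, therefore,
$$\Big\|\sqrt T(L*Q_T-L)-T^{-1/2}\sum_t\Delta_t^\top DL\Big\|\le\frac CT\sum_t\min\{AM_t,\ A^2M_t^2/\sqrt T\}.$$
The expectation of the right side tends to zero by dominated convergence. Dominated convergence also gives
$$\mathsf E\sup_{|\vartheta-\vartheta_0|\le s}|\nabla\log\mu_1(\vartheta)-\nabla\log\mu_1(\vartheta_0)|\to0\quad\text{as }s\to0.$$
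With the mean value theorem and the ergodic theorem, this yields
$$T^{-1/2}\sum_t\Delta_t=-\Lambda\sqrt T(\widehat\vartheta_T-\vartheta_0)+o_P(1).$$
Now (5) follows from the first claim of Lemma 1 and the differentiability of $L_\varphi$.

(ii) It suffices to treat a minimizer $\widehat\varphi_T$ of $\|\widehat L_T-L_\varphi\|$, which is consistent by the argument in Lemma 1. Apply Lemma 2 with $\ell=1$, $(\varphi,Q)=(\widehat\varphi_T,\delta_0)$ and $(\varphi',Q')=(\varphi_T,\bar Q_T)$. Since $J$ is injective, there is $c>0$ such that, with probability tending to one,
$$\|L_{\varphi_T}*\bar Q_T-L_{\widehat\varphi_T}\|\ge c\int|v|^2d\bar Q_T.$$
By the hypothesis and B4, $\sqrt T$ times the right side diverges. The claim follows from (13). ∎

*Proof of Theorem 3.* We first show that the distribution function $H$ of $\operatorname{dist}^2(Z,\mathcal K_1)$ is continuous. Distinct exponentials are linearly independent and $G_{\varphi_0}$ has infinite support, so the covariance operator of $Z$ has infinite rank. Choose an eigenvector $e$ with positive eigenvalue outside the span $V$ of $\mathcal K_1$. Write $Z=\zeta e+Z'$, where $\zeta$ is a non-degenerate normal variable independent of $Z'$. With $P_V$ the projection onto $V$,
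$$\operatorname{dist}^2(y,\mathcal K_1)=\|y-P_Vy\|^2+\operatorname{dist}^2(P_Vy,\mathcal K_1).$$
Since $\mathcal K_1$ is convex, this function is strictly convex along lines parallel to $e$. It takes each value at most twice on such a line. Conditioning on $Z'$ shows that $H$ is continuous.

Let $H_{T,\varphi}$ be the distribution function of (3) for an independent sample from $G_\varphi$. Theorem 1(iii) with $\Delta_t=0$ and Pólya's theorem give $\|H_{T,\varphi_T}-H\|_\infty\to0$ for every sequence $\varphi_T\to\varphi_0$. Since $\widetilde\varphi_T$ is consistent and $\mathcal B\to\infty$, the bootstrap $p$-value equals $1-H(R_{T,W})+o_P(1)$.

If $h=0$, then $H(\operatorname{dist}^2(Y_T,\mathcal K_1))$ is asymptotically uniform, and (i) follows from Theorem 1(i) and (iii). The bound in (ii) follows from Theorem 1(ii) and the portmanteau theorem. It tends to one because $\mathcal K_\ell$ is a closed cone and
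$$\operatorname{dist}(Z+mh_0,\mathcal K_\ell)\ge m\operatorname{dist}(h_0,\mathcal K_\ell)-\|Z\|.$$

For (iii), the first claim of Lemma 1, the bound $\mathsf E\|Z_T\|^2\le1$, B4 and (10) give $\|\widehat L_T-L_\varepsilon\|=o_P(1)$. Also $\|L_\varphi*Q-L_\varphi\|\le C\tau_T$ on $\Phi\times\mathcal Q_T$. This proves the convergence of $R_{T,W}/T$. The limit is positive by compactness and uniqueness of the LT.

Inserting $(\widetilde\varphi_T,\delta_0)$ into the bootstrap criterion shows that each $R_{T,W}^{(b)}$ has conditional expectation at most one. By Markov's inequality, the $p$-value tends to zero in probability. ∎

*Proof of Theorem 4.* For a cell $I$ and $m\ge1$, let $U_{I,m}$ be the sum of $\varepsilon_s-\mathbf 1$ over those dates $s\le T$ that are among the first $m$ visits of $z_s$ to $I$. Whether $s$ is such a date is $\mathcal F_{s-1}$-measurable, so $\mathsf E|U_{I,m}|^2\le Cm$.

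Call a date *bad* if it is the first visit to its cell, or if it is visit number $m+1$ to a cell $I$ and $|U_{I,m}|>m\tau_T/8$. By Chebyshev's inequality, the expected number of bad dates is at most
$$n^n\Big(1+C\tau_T^{-2}\sum_{m\le T}m^{-1}\Big).$$
This is $o(\sqrt T)$ by (2), because $n\log n=o(\log T)$.

At any other date $t$, put $\bar\varepsilon=\mathbf 1+U_{I,m}/m$. Cells have diameter at most $1/n$ and the errors are non-negative. Hence $\bar\mu_{t,j}/\mu_{t,j}$ lies between $e^{-\omega(1/n)}\bar\varepsilon_j$ and $e^{\omega(1/n)}\bar\varepsilon_j$. For large $T$,
$$|\log\bar\mu_t-\log\mu_t|\le\sqrt d\,\omega(1/n)+\tau_T/4\le\tau_T/3.$$
By (7), $|\Delta_t|\le\tau_T$ at such dates. This proves B4, and B3 follows from predictability.

If $\widehat\mu_t\ne\check\mu_t$ at such a date, then $|\log\check\mu_t-\log\mu_t|>\tau_T/3\ge|\Delta_t|$. Outside the bad dates, $|\Delta_t|$ is thus never larger than the error of the working forecast. Therefore B6($\ell$) is inherited. ∎

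*Proof of Theorem 5.* Write $(f\star P)(y)=\int f(y-v)\,dP(v)$ and $d_H(f,q)=\|\sqrt f-\sqrt q\|_{L^2}$. We use three standard facts:

- convolution with a probability measure does not increase $d_H$;
- $d_H^2(f,q)\le\int(f-q)^2/q$;
- the expectations of a test under the $T$-fold products of $f$ and $q$ differ by at most $\sqrt T\,d_H(f,q)$.

Let $\mathsf E_q$ denote expectation when the $\log x_t$ are independent with density $q$. Averaging over non-random log-means drawn independently from $P_T'$ shows that tolerant tests satisfy
$$\limsup\mathsf E_{g_{\varphi_T}\star P_T'}\psi_T\le\alpha\quad\text{if }\varphi_T\to\varphi_0\text{ and }TP_T'(|v|>\tau_T)\to0.\tag{18}$$
Let $\sigma'$ be bounded and continuous with $\int\sigma'g=0$, and put $f_T'=(1+\sigma'/\sqrt T)g$. Such functions approximate $\sigma$ in $L^2(g)$. By (8),
$$\sqrt T\,d_H(f_T,f_T')\to\tfrac12\|\sigma-\sigma'\|_{L^2(g)}.\tag{19}$$

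(i) Let $P_T$ be uniform on $\{|v|\le T^{-a}\}$. By averaging, we can choose log-means in this ball for which the power is at most $\mathsf E_{f_T\star P_T}\psi_T$.

Fix $s\in\mathcal S_\ell$, generated by $(c,p)$. With $\lambda_T$ from Lemma 3, put $\varphi_T=\varphi_0+c/\sqrt T$ and $q_T=g_{\varphi_T}\star(P_T+\lambda_T)$. Taylor's formula, (14) and B7($\ell$) give the pointwise limits
$$\sqrt T(q_T-g\star P_T)=\sqrt T(g_{\varphi_T}-g)\star P_T+\sqrt T\,g_{\varphi_T}\star\lambda_T\to sg,$$
$$\sqrt T(f_T'-g)\star P_T=(\sigma'g)\star P_T\to\sigma'g.$$
Both sequences are bounded by $C\overline g$. Moreover, $q_T\to g$ pointwise and $q_T\ge\underline g$ for large $T$. By dominated convergence,
$$T\int(f_T'\star P_T-q_T)^2/q_T\to\|\sigma'-s\|^2_{L^2(g)}.$$
Combining this with (19) and letting $\sigma'\to\sigma$ gives
$$\limsup\sqrt T\,d_H(f_T\star P_T,q_T)\le\|\sigma-s\|_{L^2(g)}.$$
By (18), the limiting power is at most $\alpha+\|\sigma-s\|_{L^2(g)}$. The chosen means do not depend on $s$, so we may take the infimum.

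(ii) Here $g_\Sigma$ is the $N(-\frac12\operatorname{diag}\Sigma,\Sigma)$ density and $\varphi_0=\Sigma_0$. Fix $\ell$, $p\in\mathcal P_\ell$ and $a>0$ with $4(\ell-1)a<1$. Put
$$s=p(-\partial)g/g,\qquad\Sigma_T=\Sigma_0-T^{-2a}I,\qquad P_T=N(-\tfrac12T^{-2a}\mathbf 1,\,T^{-2a}I).$$
Then $g_{\Sigma_T}\star P_T=g$. With $\lambda_T$ from Lemma 3, set
$$q_T=g_{\Sigma_T}\star(P_T+\lambda_T)=g+g_{\Sigma_T}\star\lambda_T.$$
By (2), the measure $P_T+\lambda_T$ has mass $o(1/T)$ outside $\{|v|\le\tau_T\}$. Hence (18) applies to $q_T$, and $q_T\ge\underline g/2$ for large $T$.

As before, $\sqrt T(q_T-g)\to sg$ pointwise, with the bound $C\overline g$. Thus $T\int(f_T'-q_T)^2/q_T\to\|\sigma'-s\|^2_{L^2(g)}$. Using (19) and letting $\sigma'\to\sigma$, we obtain
$$\limsup\mathsf E_{f_T}\psi_T\le\alpha+\|\sigma-s\|_{L^2(g)}.$$
By Lemma 4, the last norm can be made arbitrarily small by the choice of $\ell$ and $p$. ∎
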